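# Undecidable Plateaus in Hierarchical Structures of Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

When the training error of a neural network stops decreasing, one would like to know whether waiting will help. We prove that this question is undecidable for steepest descent in a tanh perceptron with one input, 24 hidden units and one output. There is an open set of training data on which any Turing machine can be encoded in an open set of initial weights. The error stays almost constant while the machine runs, and it falls to an arbitrarily small fraction of that level if and only if the machine halts. The weights are bounded on the plateau, and the data may be perturbed anew at every step. Consequently, under Gaussian initialization, the probability that the plateau ends, but only after time $t$, decays more slowly than every computable function tending to zero. The memory of the computation is the relative position of nearly equal hidden units. Conversely, for generic inputs and bounded weights, such robust behavior is impossible away from the embedded smaller networks.

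## 1 Introduction

A long flat part of the learning curve of a multilayer perceptron (MLP) is commonly taken to have one of two causes. Either learning is trapped, or it is on a plateau that it will leave after some time. The two cases look alike in an experiment, so one hopes for a mathematical criterion that separates them and for an estimate of the waiting time.

Fukumizu and Amari ([1]) traced both phenomena to the hierarchical structure of the model. Duplicating a hidden unit turns a critical point of a smaller network into a line of critical points, which may contain both local minima and saddles. They proposed that learning is attracted to this line and later escapes by fluctuation, and they asked whether such points are the only cause of plateaus. The critical sets and the dynamics near them have since been studied in detail ([2],[3],[4],[5]). This local theory does not bound the time needed when units merge and separate repeatedly.

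Several results show that learning can be slow or hard to predict. Du et al. ([6]) constructed functions on which steepest descent needs exponential time to pass a chain of saddles. Chatziafratis et al. ([7]) encoded polynomial-space computations in on-line learning, and Abbe and Sandon ([8]) emulated learning algorithms by training specially built networks. In these works the system grows with the computation. Ly and Gong ([9]) related symmetry-induced invariant subspaces to riddled basins and to the unpredictability of training. Universality is also known for recurrent networks with fixed weights ([10],[11]), which is a question about the network and not about its training.

In a fixed dynamical system, the difficulty is to combine undecidability with robustness. Moore ([12]) conjectured that universal computation is never stable. Graça and Zhong ([13]) obtained robust non-computability by using an unbounded state space. The compact examples in [14] and [15] concern individual systems. On a compact space, robustness to all small perturbations makes reachability decidable ([16],[17]). One might therefore expect that noise in the data makes learning with bounded weights predictable.

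We show that this expectation is false, and that the hierarchical structure is the reason. No change of the data can separate two equal hidden units. Moreover, when three units are nearly equal, any change of the data acts on their two differences in almost the same way. The ratio of the differences is thus a memory that noise in the data hardly affects. We use it to prove that the end of a plateau is undecidable for one small network on an open set of data, and that the length of the plateau under random initialization has no computable tail bound. We also prove that the hierarchical structure is necessary for this behavior.

Section 2 gives the definitions and describes clusters of hidden units. Section 3 shows that learning can follow any permutation-symmetric flow, and that one such flow computes reliably under time-dependent errors. Section 4 contains the main theorem, its consequences and its converse. Section 5 concludes the paper. The longer proofs are in the Appendix.

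## 2 Learning and the hierarchical structure

### 2.1 Basic definitions

We use a three-layer perceptron with one input and one linear output,

$$f(x;\theta)=\sum_{j=1}^{H}v_j\varphi(w_jx+b_j)+v_0,\qquad \varphi=\tanh,\quad \theta\in\Theta_H=\mathbb R^{3H+1}. \tag{1}$$

For data $(x_\nu,y_\nu)$, $1\le\nu\le N$, the error function and the steepest descent rule are

$$E(\theta)=\frac12\sum_\nu\big(y_\nu-f(x_\nu;\theta)\big)^2,\qquad \theta(t+1)=\theta(t)-\delta\,\frac{\partial E}{\partial\theta}(\theta(t)). \tag{2}$$

To allow noise, we call a sequence $\theta(t)$ a *$\gamma$-run* if

$$\theta(t+1)=\theta(t)+\delta\sum_\nu c_\nu(t)\big(y_\nu(t)-f(x_\nu(t);\theta(t))\big)\frac{\partial f}{\partial\theta}(x_\nu(t);\theta(t)), \tag{3}$$

where $|x_\nu(t)-x_\nu|$, $|y_\nu(t)-y_\nu|$ and $|c_\nu(t)-1|$ are at most $\gamma$. An adversary may choose the perturbations. In particular, steepest descent with any fixed data and learning rate close to the given ones is a $\gamma$-run.

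In the constructions, samples have positive rational *weights*. A sample of weight $p$ stands for $p/\delta$ copies of that sample, where $1/\delta$ is a common denominator of the weights.

For a Turing machine $\mathcal M$, we write $t(\mathcal M)\le\infty$ for its running time on the blank tape.

### 2.2 Clusters of hidden units

Let $\Omega_H$ be the set of parameters whose function is realizable with $H-1$ hidden units. By Sussmann's theorem ([18]), it consists of the points where some $v_j=0$, some $w_j=0$, or $(w_i,b_i)=\pm(w_j,b_j)$ for some $i\ne j$. We work near the part where units coincide.

Describe each of $n$ units by one real number $\xi_j$, and divide the units into singles, pairs and triples. A pair $\xi_1<\xi_2$ has a mean and a *size* $s=\xi_2-\xi_1$. For a triple $\xi_1<\xi_2<\xi_3$ with gaps $d_1=\xi_2-\xi_1$ and $d_2=\xi_3-\xi_2$, define the size $s$ and the *value* $\ell$ by

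$$\zeta=d_2+e^{i\pi/3}d_1=se^{i\vartheta},\qquad \ell=-\log\tan(3\vartheta/2). \tag{4}$$

Permutations of the triple act on $\zeta$ as the group generated by conjugation and rotation through $2\pi/3$.

Since $d_2/d_1=\sin(\pi/3-\vartheta)/\sin\vartheta$, the difference $\ell-\log(d_2/d_1)$ is smooth in $\vartheta\in[0,\pi/3]$. Hence $\ell$ is a function of $\log(d_2/d_1)$ with bounded first and second derivatives. Likewise, $\log s$ has bounded first and second derivatives in $(\log d_1,\log d_2)$. We call the singles, the means, the logarithms of the sizes and the values the *cluster coordinates*.

A map or a vector field is *equivariant* if it commutes with all permutations of the units. Let $X$ be a smooth equivariant field on $\mathbb R^n$. An *$\eta$-solution* of $X$ is a Lipschitz curve that satisfies $\dot\xi=X(\xi)$, written in cluster coordinates, up to these errors:

- at most $\eta s$ in the value of a triple of size $s$;
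- at most $\eta$ in every other coordinate.

The factor $s$ expresses the protection given by the hierarchical structure.

## 3 Dynamics of nearly equal hidden units

### 3.1 Realization of equivariant flows

Let $H=n+2$. We call units $1,\dots,n$ the *main units*, unit $n+1$ the *relay*, and unit $H$ the *switch*. In this section we replace the activation of the switch by the constant $-1$. This gives the *reduced network*

$$f^\circ(x)=\sum_{j\le n+1}v_j\varphi(w_jx+b_j)+u,$$

in which $u=v_0-v_H$ is trained at twice the usual rate.

For constants $\rho,a>0$, introduce local coordinates by

$$v_j=1+\rho\tilde v_j,\quad w_j=1+\rho\tilde w_j,\quad b_j=\rho\tilde b_j,\quad u=\rho\tilde u,\quad \xi_j=\tilde w_j+\tilde v_j/a. \tag{5}$$

Put $z_j=(\xi_j,\tilde v_j,\tilde b_j)$ and $\xi=(\xi_1,\dots,\xi_n)$. Given a compact interval $I$ and constants $\Lambda,\beta$, let $D$ be the box defined by $\xi\in I^n$ and

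$$|\xi_{n+1}-\Lambda|\le1,\qquad |\tilde v_j|\le1,\qquad|\tilde b_j|\le\beta,\qquad|\tilde u|\le4H\beta. \tag{6}$$

**Theorem 1.** *Let a smooth equivariant field $X$, an interval $I$ and $\eta_1>0$ be given. There exist weighted samples with inputs in $[-1,1]$, a period $P$, and rational constants $\Lambda$ and $a,\rho,h,\beta\in(0,\eta_1)$ with the following properties. Let $T$ be the map on $D$ given by $P$ steps of learning of the reduced network.*

*(i) For $j\le n$, the new value $T_j$ of $z_j$ satisfies $\|T_j-(\xi_j+hX_j(\xi),0,0)\|_{C^2(D)}<\eta_1h$.*

*(ii) The inequalities (6) hold strictly on $T(D)$.*

*(iii) During the $P$ steps, $|u|<\rho$ and each $(v_j,w_j,b_j)$, $j\le n+1$, is at distance less than $\eta_1$ from $(1,1,0)$. For $1\le x\le5$, the average of $f^\circ(x)$ over these steps differs by less than $\rho$ from*

$$\bar f(x)+\rho\,x\varphi'(x)\sum_{j\le n}\xi_j, \tag{7}$$

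*where $\bar f$ is a smooth function independent of the starting point.*

Appendix A proves this theorem. The next lemma shows that property (i) and symmetry give errors of the required form.

For adjacent units $i,j$ of a cluster, define the *slope*

$$k_{ij}=\frac{(\tilde v_j-\tilde v_i,\ \tilde b_j-\tilde b_i)}{\xi_j-\xi_i}.$$

A point is *aligned* if all $|k_{ij}|<1$ and the two slopes of each triple differ by less than its size.

**Lemma 1.** *Apply to an aligned point a sequence of equivariant maps of $(z_1,\dots,z_n)$, each satisfying (i). If $\eta_1$ is small, then, as long as the points lie in $D$, they remain aligned. Their linear interpolation in cluster coordinates, with time step $h$, is a $C\eta_1$-solution of $X$. The constant $C$ depends only on $X$ and $I$.*

*Proof.* Let $G$ be an equivariant $C^2$ map on a convex symmetric domain, and let $z^*$ be $z$ with units 1 and 2 interchanged. Then

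$$G_2(z)-G_1(z)=G_2(z)-G_2(z^*)=J_{12}(z)(z_2-z_1),$$

where $J_{12}$ is the average of $\partial G_2/\partial z_2-\partial G_2/\partial z_1$ over the segment from $z^*$ to $z$. The corresponding matrix $J_{23}(z)$ is $J_{12}$ evaluated at $(z_2,z_3,z_1,z_4,\dots)$. Thus $|J_{12}|\le C\|G\|_{C^2}$, and for an aligned triple $|J_{12}-J_{23}|\le Cs\|G\|_{C^2}$.

Apply this to $X$ and to the error term in (i). The new difference of adjacent units is

$$z_j'-z_i'=(\xi_j-\xi_i)\big[(1+h\mu_{ij},0,0)+e_{ij}\big],\qquad \mu_{ij}=\frac{X_j-X_i}{\xi_j-\xi_i},$$

where $e_{ij}=O(\eta_1h)$. Within a triple, $e_{12}-e_{23}=O(\eta_1hs)$ and $\mu_{12}-\mu_{23}=O(s)$. The new slopes are therefore $O(\eta_1h)$ and differ by $O(\eta_1hs)$. Sizes change by a factor $1+O(h)$, so order and alignment are preserved.

Since $h<\eta_1$, the logarithm of each gap changes by $h(\mu_{ij}+O(\eta_1))$, and $\log(d_2/d_1)$ changes by $h(\mu_{23}-\mu_{12}+O(\eta_1s))$. The leading terms are $h$ times the derivatives of these quantities along $X$. The derivative bounds in Section 2.2 transfer the estimates to $\log s$ and $\ell$.

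Finally, $\mu_{23}-\mu_{12}$ is $\xi_3-\xi_1$ times a smooth function. Along one interpolated step, the field thus varies by $O(hs)$ in $\ell$ and by $O(h)$ in the other coordinates. □

### 3.2 An equivariant flow that computes

**Theorem 2.** *Let $n\ge22$. There is $C_0$ such that, for every positive integer $A$, there exist a smooth equivariant field $X$, an interval $I$, a number $\eta>0$ and nonempty open sets $W_{\mathcal M}$ with the following property. Every $\eta$-solution starting in $W_{\mathcal M}$ stays in $I^n$, at distance at least 1 from its boundary. It has a time $t_*\ge t(\mathcal M)+1$, finite if and only if $\mathcal M$ halts, such that*

$$\Big|\sum_j\xi_j\Big|\le C_0\quad(t\le t_*),\qquad \Big|\sum_j\xi_j+A\Big|\le C_0\quad(t\ge t_*+25). \tag{8}$$

*The set $W_{\mathcal M}$ is given by finitely many strict inequalities between computable functions, which can be written down from $\mathcal M$.*

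The proof is in Appendix B. A contracting triple keeps its value indefinitely, because $\int s\,dt$ is bounded. Reading the value, however, costs a fixed relative error, and such errors would accumulate. We therefore make every reading replace $\ell$ by a number between $e^{c\ell}$ and $e^{C\ell}$. The number of exponentiations remains exactly determined, and differences between such numbers serve as counters.

Some ingredients have precedents. Kilian and Siegelmann ([10]) stored counters in exponentially small quantities. Kaneko ([19]) studied hierarchical clusters of coupled identical elements as a way of coding information. Our reading mechanism is a heteroclinic cycle made robust by symmetry, as in Guckenheimer and Holmes ([20]). Updating a discrete state through two alternating copies is a device of Branicky ([21]).

## 4 Plateaus of the MLP model

### 4.1 Undecidability of the end of a plateau

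**Theorem 3.** *Let $H\ge24$ and $0<\varepsilon<1/4$. There exist rational training data, rational numbers $\delta,\gamma,E_*>0$, a compact set $K\subset\Theta_H$, and an algorithm that assigns to each Turing machine $\mathcal M$ an open ball $V_{\mathcal M}\subset K$ with rational center and radius, such that every $\gamma$-run starting in $V_{\mathcal M}$ has these properties.*

*(a) For all $t\le t(\mathcal M)$, we have $\theta(t)\in K$ and*

$$|E(\theta(t))-E_*|\le\varepsilon E_*,$$

*and the parameter vectors of the first $H-1$ hidden units are within $\varepsilon$ of one another.*

*(b) If $\mathcal M$ halts, then $E(\theta(t))\le\varepsilon E_*$ for all sufficiently large $t$.*

*The error $E$ may be evaluated on any data within $\gamma$ of the given data.*

Appendix C gives the proof. The network, the data and the tolerance $\gamma$ do not depend on $\mathcal M$.

Define the length of the plateau by

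$$t_{\rm exit}=\inf\{t: E(\theta(t))<E_*/2\}.$$

Let $\mathcal U$ be the open set of data and learning rates $\delta'$ such that the data differ by less than $\gamma$ from those of Theorem 3 and $|\delta'/\delta-1|<\gamma$. Taking the centers of the balls as initial points gives the following.

**Corollary 1.** *For each member of $\mathcal U$, no algorithm decides from a rational initial parameter whether steepest descent has $t_{\rm exit}<\infty$.*

### 4.2 Length of plateaus under random initialization

Because the sets $V_{\mathcal M}$ are open, the theorem also has consequences for random initial weights. It covers minibatch learning as well.

At step $t$, draw $m_t=\lceil C\log(t+2)\rceil$ samples independently and uniformly, and use the usual unbiased estimate of the gradient. By Hoeffding's inequality, the probability that some $c_\nu(t)$ leaves the allowed interval is at most $2Ne^{-cm_t}$, where $c>0$ depends on the member of $\mathcal U$. For large $C$, these probabilities sum to less than $\varepsilon$. Minibatch learning is then a $\gamma$-run with probability at least $1-\varepsilon$, independently of $\theta(0)$.

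**Corollary 2.** *Fix any member of $\mathcal U$, and draw $\theta(0)$ from any continuous positive density. For every computable nonincreasing function $\psi:\mathbb N\to\mathbb Q_{>0}$ tending to zero,*

$$\Pr(t<t_{\rm exit}<\infty)>\psi(t)\qquad\text{for all sufficiently large }t. \tag{9}$$

*This holds for steepest descent and for the minibatch learning just described.*

*Proof.* The density is bounded below on $K$. Hence there is a computable sequence of positive rationals $p_k$ such that $(1-\varepsilon)\Pr(\theta(0)\in V_{\mathcal M})\ge p_k$ for all two-symbol machines with $k$ states. Compute a strictly increasing sequence $t_k$ with $\psi(t_k)<p_k$.

By Radó's theorem ([22]), the largest finite running time of a $k$-state machine eventually exceeds every computable function of $k$. For large $k$, some such machine thus halts after more than $t_{k+1}$ steps. For $t_k\le t\le t_{k+1}$, Theorem 3 gives $\Pr(t<t_{\rm exit}<\infty)\ge p_k>\psi(t)$. □

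For example, the tail eventually exceeds the reciprocal of any fixed iterate of the logarithm. Only runs that do leave the plateau are counted in eq.(9).

**Corollary 3.** *For each rational member of $\mathcal U$, the probability that steepest descent from a standard Gaussian initial parameter has $t_{\rm exit}<\infty$ is not a computable real number.*

*Proof.* The event $t_{\rm exit}\le t$ is a finite union of strict inequalities between computable functions of $\theta(0)$. Its probability can be approximated from below, uniformly in $t$. If the limit of these probabilities were computable, we could find, for each $k$, a time $t$ with $\Pr(t<t_{\rm exit}<\infty)<1/k$. This would give a computable upper bound tending to zero, contrary to Corollary 2. □

### 4.3 Necessity of the hierarchical structure

In Theorem 3, plateaus of unbounded length all end, however the data are perturbed. We now show that this cannot happen in a compact set disjoint from $\Omega_H$.

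We use a result of Grohs and Trödler ([23], Section 1.1.1). If $N\ge2(3H+1)+1$, then for almost all inputs the Jacobian $J(\theta)$ of $(f(x_\nu;\theta))_\nu$ has full column rank at every $\theta\notin\Omega_H$.

**Theorem 4.** *Take such inputs, any labels, any $\delta,\gamma>0$, and a compact set $K\subset\Theta_H-\Omega_H$. There is $t_0$ with the following property. If steepest descent stays in $K$ for $0\le t\le t_0$, then some $\gamma$-run from the same initial point, in which only labels are perturbed, never leaves the finite set $\{\theta(0),\dots,\theta(t_0)\}$.*

*Proof.* Changing the labels by a vector $e$ changes the next iterate by $\delta J(\theta)^Te$. By full rank and compactness, there is $r>0$ such that every displacement shorter than $r$ can be produced in this way from any $\theta\in K$.

Cover $K$ by $t_0$ sets of diameter less than $r$. Two points $\theta(t')$ and $\theta(t'')$, with $t'<t''\le t_0$, lie in the same set. Alter the labels at step $t''-1$ so that the run arrives at $\theta(t')$, and repeat this loop forever. □

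This closing argument is in the spirit of [16]. It answers one form of the question of Fukumizu and Amari. For generic inputs and bounded weights, a family of arbitrarily long plateaus that end under all perturbations of a fixed size must come arbitrarily close to the embedded smaller networks.

### 4.4 Remarks

The data in Theorem 3 are specially constructed. Their number and their labels are very large, and $\gamma$ is very small. The theorem rules out a general criterion and a general tail bound, even for generic data. It does not say that common data sets behave in this way.

On our plateau the parameter makes small oscillations, and we do not assert that the error decreases monotonically. The finite step size is used in an essential way. Non-monotone training of this kind is common in practice ([24]).

Arithmetic is exact. Rounding, or noise of fixed size added independently to each weight, would destroy the memory. Noise in the data does not, because it respects the symmetry of the hidden units.

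## 5 Conclusion

Near the embedded smaller networks, steepest descent can follow any equivariant flow, and the shape of a cluster of hidden units is protected against noise in the data. These two facts make the end of a plateau undecidable on an open set of data, and they give its length a tail heavier than any computable one. Away from the embedded networks, perturbations of the labels exclude such behavior.

We have not treated continuous-time gradient flow, or on-line learning with a single random sample per step. The latter requires tolerance of rare large deviations, which our construction does not provide. The smallest possible number of hidden units is also unknown.

## Appendix

Auxiliary symbols are local to each part of the Appendix.

### A Proof of Theorem 1

We begin with the freedom available in the choice of data.

**Lemma 2.** *The pairs of functions $w\mapsto(\varphi(xw),\varphi''(xw))$, $0<x<1$, span a dense subspace of $C^3[3/4,3/2]\times C^3[3/4,3/2]$.*

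*Proof.* Let continuous functionals $L_0,L_2$ satisfy $L_0(\varphi(xw))+L_2(\varphi''(xw))=0$ for all these $x$. By the Hahn–Banach theorem, it suffices to show that both vanish. The Taylor series of $\tanh$ is

$$\varphi(z)=\sum_{k\ \rm odd}(-1)^{(k-1)/2}\,2\,(2/\pi)^{k+1}\lambda_{k+1}z^k,\qquad \lambda_k=1+3^{-k}+5^{-k}+\cdots.$$

Put $L_1(F)=(4/\pi^2)L_2((w^2F)'')$. Comparing coefficients in $x$ gives

$$\lambda_{k+1}L_0(w^k)=\lambda_{k+3}L_1(w^k)\qquad(k\text{ odd}). \tag{10}$$

Both moments are $O(k^5(3/2)^k)$, so $(L_0-L_1)(w^k)=O(k^52^{-k})$.

The function $z\mapsto(L_0-L_1)(w/(z-w^2))$ is holomorphic off $[9/16,9/4]$. By the last estimate, its expansion at infinity converges for $|z|>1/4$. It therefore extends to an entire function vanishing at infinity, and is zero. Thus $L_0(w^k)=L_1(w^k)$ for odd $k$.

Since $\lambda_{k+1}\ne\lambda_{k+3}$, eq.(10) shows that all odd moments of $L_0$, $L_1$ and $L_2$ vanish. Odd polynomials are dense in $C^3[3/4,3/2]$. □

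**Step 1: a model step.** Put $W_k=1+\sum_{l<k}a_l$ for constants $a_l$ to be chosen. Consider steps on $n+1$ units of the form

$$\begin{aligned}
\tilde v_j'&=\tilde v_j+a_k\tilde w_j-\kappa\varphi(W_k)\Sigma,\\
\tilde w_j'&=a_k\tilde v_j+\psi_k(\tilde w_j)-\kappa\varphi'(W_k)\Sigma,\\
\Sigma&=\sum_i\big(\varphi(W_k)\tilde v_i+\varphi'(W_k)\tilde w_i\big),
\end{aligned}\tag{11}$$

where $\psi_k$ is any smooth function. We first find a sequence of such steps whose composition has the desired limit in $C^2$ as $\kappa\to0$.

Fix a rational $a<\min(\eta_1/2,1/4)$. For the first three steps take

$$(a_k,\psi_k(\tilde w))=(a,\ a^2\tilde w),\qquad(0,\ \tilde w/a^2),\qquad(-a,\ (1+a^2)\tilde w).$$

At $\kappa=0$, they act on every unit by

$$(\tilde v,\tilde w)\mapsto(a\xi,a^2\xi)\mapsto(a\xi,\xi)\mapsto(0,\xi).$$

All later steps have $a_k=0$ and $W_k=1$, so $\tilde v$ remains zero in the limit.

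Write the current coordinates of the main units as $\xi_j$ and that of the relay as $\Lambda+y$. The values of $\xi_j$ and $y$ below are bounded independently of $\Lambda$. For large $\Lambda$, we may therefore prescribe $\psi_k$ separately for the relay and for the main units. Two operations are available.

1. Apply any smooth function to all $\xi_j$, and any other smooth function to $y$.
2. Add $y+\sum_i\xi_i$ either to $y$ or to every $\xi_j$.

The first operation takes one step. The second takes two, in both of which $\psi$ is the identity for the units that are to remain unchanged. For the receiving units, first use

$$\psi(\tilde w)=-\Lambda-\kappa\varphi'(1)^2\tilde w.$$

Then, near $-\Lambda$, use

$$\psi(\tilde w)=-\Lambda-\frac{\tilde w+\Lambda}{\kappa\varphi'(1)^2}.$$

Substitution in eq.(11) shows that a receiving unit ends at

$$\tilde w_j+\sum_i\tilde w_i-\Lambda+\frac{\varphi(1)}{\varphi'(1)}\sum_i\tilde v_i+O(\kappa),$$

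with the error measured in $C^2$. In the limit this is operation 2.

Halving $y$ before operation 2 gives $y\leftarrow y+\sum_i\xi_i$. Changing the signs of the $\xi_i$ before and after gives subtraction. Subtracting $\sum_i\xi_i$ from $y$ and then applying operation 2 to the main units adds the former $y$ to every $\xi_j$.

**Step 2: the program.** Approximate $X$ in $C^2(I^n)$, within $\eta_1/2$, by a polynomial field $\hat X$. Averaging over permutations makes $\hat X$ equivariant. Then $\hat X_j$ is a polynomial in $\xi_j$ and the power sums of $\xi$, the same for all $j$. Every polynomial is a linear combination of powers of linear forms. Hence $\hat X_j$ is a finite sum of terms

$$\pi_1(\xi_j)\,\pi_2\Big(\sum_i\pi_3(\xi_i)\Big) \tag{12}$$

with polynomials $\pi_1,\pi_2,\pi_3$. By splitting terms, we may assume that $\pi_1>0$ near $I$.

For each term, do the following.

- Reset $y$ to zero.
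- Write $\pi_3$ as a difference of two functions with positive derivative near $I$. Apply each to the $\xi_i$, add or subtract the sum, and undo the function. Now $y=\sum_i\pi_3(\xi_i)$.
- Replace $y$ by $h\pi_2(y)$.
- With $\chi'=1/\pi_1$, replace $\xi_j$ by $\chi^{-1}(\chi(\xi_j)+y)$.

This adds $h$ times the term (12) to $\xi_j$, up to $O(h^2)$ in $C^2$. After all the terms, reset $y$ to zero. The result is $\xi+h\hat X(\xi)+O(h^2)$. Fix a small rational $h$.

Finally, append identity steps, and let $P$ be the total number of steps. Take so many that the earlier steps contribute as little as we wish to averages over the period. Then fix a small rational $\kappa$. All local coordinates lie in an interval $(-L,L)$, where $L$ is independent of the number of identity steps and of small $\kappa$.

**Step 3: an ideal potential.** For samples with weights $p_\nu$, a learning step is a unit step of gradient ascent, doubled in $u$, on

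$$\sum_jv_jg(w_j,b_j)+u\sum_\nu p_\nu y_\nu-\frac12\sum_\nu p_\nu f^\circ(x_\nu)^2,\qquad g(w,b)=\sum_\nu p_\nu y_\nu\varphi(wx_\nu+b). \tag{13}$$

We first use in its place the ideal function

$$\sum_jv_j\Big(G(w_j)-\frac{b_j^2}2\Big)-\frac\kappa4\big(f^\circ(1)^2+f^\circ(-1)^2\big). \tag{14}$$

Put $c_k=W_k+3L\rho k$ for $0\le k<P$, and $c_P=c_0=1$. For small $\rho$, the intervals $|w-c_k|\le L\rho$, $0\le k<P$, are disjoint and lie inside $[3/4,3/2]$. On the $k$th interval, define

$$G(w)=(c_{k+1}-c_k)(w-c_k)+\rho^2\Psi_k\Big(\frac{w-c_k}\rho\Big)+\kappa(n+1)\varphi(c_k)\varphi(w),$$

where $\Psi_k'(\tilde w)=\psi_k(\tilde w)-\tilde w$. Extend $G$ smoothly.

Use $w=c_k+\rho\tilde w$ before step $k$, and $w=c_{k+1}+\rho\tilde w'$ after it. When $b=u=0$, we have $f^\circ(1)=(n+1)\varphi(c_k)+\rho\Sigma+O(\rho^2)$, and the step is

$$v'=v+G(w)-\kappa f^\circ(1)\varphi(w),\qquad w'=w+v\big(G'(w)-\kappa f^\circ(1)\varphi'(w)\big).$$

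Substitution gives eq.(11) up to $O(\rho)$.

The function (14) is even in $(b,u)$, so these variables contribute only $O(\rho)$ to $\tilde v'$ and $\tilde w'$. The term $-b_j^2/2$ gives $\tilde b_j'=O(\kappa+\rho)$. All these expressions are smooth in $\rho$ and the local coordinates, also at $\rho=0$, so the estimates hold in $C^2$. Thus (i) holds for the ideal map when $\rho$ is small.

At step $k$, the output is

$$(n+1)\varphi(c_kx)+\rho\Big[\varphi(c_kx)\sum\tilde v_j+x\varphi'(c_kx)\sum\tilde w_j+O(\beta)\Big]+O(\rho^2).$$

During the identity steps, $\tilde v_j$ is as close as we wish to zero, and $\sum\tilde w_j$ to $\Lambda+\sum_{j\le n}\xi_j$. This gives (iii) for small $\rho$ and $\beta$. Fix a rational $\rho$.

**Step 4: the samples.** Take the two samples $(\pm1,0)$, each of weight $\kappa/2$. By Lemma 2, choose $x_\nu\in(0,1)$ and coefficients $\alpha_\nu$ such that, in $C^3$,

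$$\sum\alpha_\nu\varphi(x_\nu w)\approx G(w),\qquad \sum\alpha_\nu\varphi''(x_\nu w)\approx-1.$$

Add the samples $\pm(x_\nu,\alpha_\nu/(2p))$, each with a small rational weight $p$.

Now $g$ is even in $b$. Along $b=0$, its derivatives of order at most three are arbitrarily close to those of $G(w)-b^2/2$. The term linear in $u$ in eq.(13) vanishes, and the added quadratic terms are $O(p)$. Both the actual and the ideal step preserve the subspace $b=u=0$. Their $P$th iterates, with their first two derivatives, are therefore arbitrarily close along that subspace. By continuity, (i), (iii) and the first two inequalities in (ii) hold for small $\beta$.

It remains to confine $(b,u)$. The actual update of these variables is odd in $(b,u)$. If $\mu<2\kappa$ is the total weight, its linear part is

$$\begin{aligned}
b_j'&=\big(1+v_j\partial_b^2g(w_j,0)\big)b_j+O(\kappa)\big(|u|+\max_i|b_i|\big),\\
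u'&=(1-2\mu)u-2\sum_\nu p_\nu\sum_jv_j\varphi'(w_jx_\nu)b_j .
\end{aligned}$$

In the norm $\max(\max_j|b_j|,|u|/(4H))$, the first line contracts by a factor $1/2$ and the second by a factor $1-\mu$. The remainder is cubic. Hence, for small $\beta$, every step maps the box in $(\tilde b,\tilde u)$ into its interior. □

### B Proof of Theorem 2

We use Minsky's theorem ([25], Chapter 14). There is a fixed program with two nonnegative counters that simulates $\mathcal M$ when started at $(m_{\mathcal M},0)$, where $m_{\mathcal M}$ is computable from $\mathcal M$. Its instructions are "increment", "branch on zero, otherwise decrement", and "halt". It halts exactly when $\mathcal M$ does, and it executes at least $t(\mathcal M)$ instructions.

**Step 1: the units.** We use

- four triples, numbered 0 to 3;
- two pairs, numbered 4 and 5;
- two clocks, each made of two singles;
- two further singles $q,q'$.

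These are 22 units. Each cluster and each single is placed in its own interval, and its coordinates are measured from a fixed offset. Cluster means and any additional units obey $\dot x=-x$.

The variable $q$ ranges down to $-A-1$, and its interval is the leftmost one. All other ranges, and all offsets, are independent of $A$.

We define a smooth field on this region that commutes with permutations within clusters. Other permutations take the region to disjoint copies. The field can thus be extended by symmetry and cut off to give $X$.

The size of a cluster has two modes, and the value of a triple has three:

$$\begin{array}{lll}
\text{open: }\ \frac{d}{dt}\log s=1-s^2, & \text{close: }\ \frac{d}{dt}\log s=-2, &\\[4pt]
\text{hold: }\ \dot\ell=0, & \text{write: }\ \dot\ell=s^3, & \text{erase: }\ \dot\ell=-s^6\tanh\ell.
\end{array}\tag{15}$$

These are polynomial equivariant fields. Indeed, writing is $\dot\zeta=-\frac i3\operatorname{Im}(\zeta^3)\zeta$, and erasing is this field multiplied by $-\operatorname{Re}\zeta^3=-s^3\tanh\ell$.

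Unless stated otherwise, clusters close and hold, and $q,q'$ obey $\dot x=-\sin2\pi x$, which keeps them near an integer. For small $\eta$, sizes that start below 1 never exceed $1.01$.

A *guard* is a smooth symmetric function with values in $[0,1]$. The guard "$s$ is large" is 0 for $s\le1/2$ and 1 for $s\ge3/4$. The guard "the triple is empty" is the product of this one and a function that is 1 for $|\ell|\le1$ and 0 for $|\ell|\ge2$.

**Step 2: the clocks.** A clock is a point of the plane, attracted radially to a circle with arc length $\omega$. The circle is divided into *stations* of length 20. The middle arc of length 1 in each station is its *gate*. We set

$$\dot\omega=1-2\chi(\omega)(1-G),$$

where $\chi\ge0$ is supported in the gates and has maximum 1 in each, and $G$ is the guard of the station.

Each station prescribes modes. Consecutive prescriptions are joined by convex interpolation, on arcs so short that no cluster coordinate changes by more than $1/100$ while one is crossed.

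For small $\eta$, the clock spends between 9 and 10 time units before the gate of a station, and the same after it. It cannot leave the gate unless $G$ has been positive there. It leaves at the latest when $G$ has been 1 for two consecutive time units there.

The first clock has five stations and executes a finite automaton. The states are numbered $1,\dots,Q$, and 0 denotes halting. The current state is the integer near $q$. Each state specifies a *move* from a triple $i$ to another triple $j$. Some moves are *tests*. A test has two possible successor states, and any other move has one.

| Station | Prescription | Guard |
|---|---|---|
| 1 | Triple $j$ opens and erases. Pair 4 opens. | $s_j$ and $s_4$ are large |
| 2 | As in station 1, and triple $i$ opens. | $s_i$ is large |
| 3 | Triple $j$ opens and writes. Triple $i$ erases. The second clock controls $s_i$ and $s_4$. | triple $i$ is empty |
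| 4 | $q'$ is driven to the successor state. | 1 |
| 5 | $q$ is driven to the state held by $q'$, or to $-A$ if that state is 0. | 1 |

In a test, pair 5 opens in stations 3 and 4, and the successor depends on whether $s_5$ is large.

Driving means linear attraction, fast enough to come within $1/10$ of the target during the station. Dependence on $q$ or $q'$ is through smooth functions that are constant within $1/4$ of each integer. When $q$ is near $-A$, stations 1 to 4 have default modes and guard 1.

The second clock runs only in station 3. At other times it is attracted linearly, at unit rate, to a point just after the beginning of its first station. It has two stations. In the first, triple $i$ opens, pair 4 closes, and the guard is "$s_i$ is large". In the second, the two clusters exchange roles.

**Step 3: one move.** Initially all sizes will lie in $(1/2,1)$, so $-\log s\le3t+1$ at time $t$.

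**Lemma 3.** *There are constants $c,C>0$ such that the following holds for small $\eta$ and large $\ell_*$. Suppose a move begins at time $t$, with $\ell_i=\ell\ge\ell_*-1$ and $|\ell_j|\le4$. Then the duration of station 3 and the new value of triple $j$ both lie in $[e^{c\ell},e^{C\ell}]$, and afterwards $|\ell_i|\le3$. The other stations last at most $C(t+1)$ in total. Between two uses of a triple, its value changes by less than 1.*

*Proof.* The integral $\int s\,dt$ is bounded by an absolute constant over any closing interval. The same is true over an opening station whose guard is "$s$ is large". Indeed, $s$ grows exponentially up to $3/4$, and the station ends within bounded time afterwards. On such intervals the total error in $\ell$ is $O(\eta)$. This proves the last assertion, and shows that $\ell_i$ changes by $O(\eta)$ before station 3.

The value $\ell_j$ stays bounded before station 3. Its error is $O(\eta)$ while $s_j<1/2$, and afterwards erasing dominates the error whenever $|\ell_j|\ge1$. The bound on $-\log s$ gives the stated duration of stations 1 and 2. Stations 4 and 5 each last at most 22.

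Let $T_1,T_2,\dots$ be the durations of the successive stations of the second clock. We have $18\le T_1\le22$ and $T_l\ge18$. The cluster that closes in the $l$th station starts it with size in $[0.7,1.01]$. It therefore ends with

$$1.9\,T_l\le-\log s\le2.1\,T_l.$$

It must reopen before the next station can end, and its logarithmic rate is between $0.74$ and $1.01$ while $s\le1/2$. Hence

$$1.5\,T_l\le T_{l+1}\le4T_l. \tag{16}$$

Over each revolution of the second clock, $\int s_i\,dt\le C$ and $\int s_i^6\,dt\ge1$. While $|\ell_i|\ge1/2$, a revolution thus decreases $|\ell_i|$ by an amount between $1/3$ and $C$. A part of a revolution increases it by at most $O(\eta)$.

The guard of station 3 is zero until $|\ell_i|<2$, which takes at least $c\ell$ revolutions. From then on, $|\ell_i|\le2+O(\eta)$. After at most $C\ell$ revolutions, $|\ell_i|$ has reached $1/2$, and it stays below 1 afterwards. In the next revolution the guard is 1 for more than two time units, so the first clock leaves the gate.

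By eq.(16), station 3 therefore has a duration $T$ between $e^{c\ell}$ and $e^{C\ell}$. During it, $0.7\le s_j\le1.01$, so the new value of triple $j$ lies in $[T/4,2T]$. Adjusting $c$ and $C$ completes the proof. □

**Step 4: the counters.** Adjust $c,C$ to rational numbers such that the bounds of Lemma 3 hold with $\ell$ equal to the value when it was last written. Define

$$L_0=\ell_*,\quad U_0=2\ell_*,\qquad L_{k+1}=e^{cL_k},\quad U_{k+1}=e^{CU_k}.$$

A value in $[L_k,U_k]$ has *height* $k$. A move from height $k$ produces a value of height $k+1$, and its station 3 has a duration in $[L_{k+1},U_{k+1}]$. For a large integer $\ell_*$,

$$L_{k+1}\ge U_k^2\qquad(k\ge0). \tag{17}$$

This is clear for $k=0$. If it holds for $k$, then $cL_{k+1}\ge cU_k^2\ge2CU_k$, which gives it for $k+1$.

To *lift* triple $i\in\{0,1,2\}$, move from $i$ to 3 and back. This raises its height $k_i$ by 2. Counter $i\in\{1,2\}$ is represented by $(k_0-k_i)/2$.

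Every instruction begins by lifting triples 1, 2 and 0, in this order, which leaves the counters unchanged. It then continues as follows.

- To increment counter $i$, lift the other two of the triples 0, 1, 2.
- To test and decrement counter $i$, lift triple $i$, with the first move a test. If $s_5$ is not large, the decrement is complete. If it is large, lift the other two triples and take the zero branch.

We check that the test is correct. Let $k=k_0$ when it begins. The preceding move produced height $k$ while pair 5 was closing. At the start of station 3 of the test, we thus have $-\log s_5\ge L_k$.

There have been at most $3k$ earlier moves, and each spent at most $U_k$ in station 3. By Lemma 3, the elapsed time is at most $C_1^{k+1}U_k$ for a constant $C_1$. Since $U_k\ge\ell_*^{2^k}$, a large $\ell_*$ gives

$$L_k\le-\log s_5\le U_k^2/4. \tag{18}$$

If the counter is zero, then $k_i=k$. Station 3 lasts at least $L_{k+1}\ge U_k^2$, so $s_5\ge3/4$ while $q'$ is being set.

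If the counter is positive, then $k_i\le k-2$. Stations 3 and 4 last at most $U_{k-1}+22\le\sqrt{L_k}+22$, so $s_5$ stays below $1/2$.

In both cases the automaton takes the correct branch, and the heights represent the correct counters.

**Step 5: initial points.** Define $W_{\mathcal M}$ by the following conditions. All sizes lie in $(1/2,1)$. The values $\ell_0,\ell_1,\ell_2$ lie in the interiors of the intervals of heights $2m_{\mathcal M},0,2m_{\mathcal M}$, and $|\ell_3|<1$. All other coordinates are within $1/100$ of their starting values, with both clocks just after the beginning of their first stations and $q,q'$ at the initial state.

By induction, every $\eta$-solution from this set executes the program. Let $t_*$ be the time when station 5 first begins with $q'$ near 0. Each instruction takes more than two time units, so $t_*\ge t(\mathcal M)+1$.

Before $t_*$, all coordinates are bounded independently of $A$. From $t_*+25$ on, $q$ stays near $-A$ and the other coordinates keep the same bounds. This proves eq.(8). Take $I$ to contain all the ranges with margin 1. □

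### C Proof of Theorem 3

Let $n=H-2$. We add five samples so that the switch turns the signal (8) into a large fall of the error.

**Step 1: the data.** Write $(w,b)=(w_H,b_H)$, $S=v_0+v_H$ and $\sigma=(1+\varphi)/2$. Then

$$f(x)=f^\circ(x)+(S-u)\,\sigma(wx+b).$$

Let $R_\nu=p_\nu(y_\nu-f(x_\nu))$ and $\sigma_\nu=\sigma(wx_\nu+b)$. The learning rule gives

$$\begin{aligned}
u'&=u+2\sum R_\nu(1-\sigma_\nu),\qquad S'=S+2\sum R_\nu\sigma_\nu,\\
(w',b')&=(w,b)+\sum F_\nu\,(x_\nu,1),\qquad F_\nu=(S-u)R_\nu\,\sigma'(wx_\nu+b).
\end{aligned}\tag{19}$$

We call $F_\nu$ the *force* of a sample, and $\tau=-b/w$ the *threshold*.

Choose the constants in this order.

1. Take a small absolute constant $r$, and a rational $\lambda\le r^3$ that is small compared with $\varepsilon$.
2. Take an integer $A$ with $C_0+1\le4\varphi'(4)Ar^3$, and take $X,I,\eta$ from Theorem 2.
3. Apply Theorem 1, with $\eta_1<\varepsilon/2$ so small that Lemma 1 yields $\eta$-solutions. Call its samples the *basic samples*. Put $\Delta=4\varphi'(4)A\rho$, so that $(C_0+1)\rho\le r^3\Delta$.
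4. Take an integer $M$ so large that the weighted error of the basic samples is at most $\lambda M$ whenever their outputs are bounded by $2H$.
5. Take a large integer $Y$, and put $m=M/Y^2$. Then take a large integer $B$, and finally a small $\gamma$.

The added samples are these.

| Input | Label | Weight |
|---|---|---|
| $3/2$ | $-Y$ | $\lambda m$ |
| $2$ | $Y$ | $m$ |
| $3\pm1/B$ | $\bar f(3)+\Delta\sigma(\pm1)$ | $\lambda^2m$ |
| $4$ | $\bar f(4)+\Delta$ | $\lambda m$ |

We will show that $\Delta/2\le S\le Y$ and that the switch stays in

$$\{B/2\le w\le4B,\ 1.7\le\tau\le3.1\}\ \cup\ \{w\ge B/2,\ 1.7\le\tau\le1.8\}. \tag{20}$$

The first set is compact. In the second, every input is at a fixed positive distance from $\tau$. The estimates below are therefore uniform under the perturbations in eq.(3), once $\gamma$ is small.

**Step 2: the computation is undisturbed.** Suppose these bounds hold at the start of a period. For any starting point in $D$, each step changes $(w,b)$ by $O(M)$ and $S$ by $O(1/Y)$.

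At the basic inputs, $(S-u)\sigma$ and its parameter derivatives are exponentially small in $B$. For the added samples, $R_\nu$ and its first two parameter derivatives are $O(mY)=O(1/Y)$. The first two derivatives of the update of the switch are bounded independently of $Y$ and $B$.

By the chain rule, the $P$-step map of the other variables is arbitrarily close in $C^2(D)$ to that of the reduced network. The strict inequalities of Theorem 1 persist.

Fix the perturbed data of the period, and the initial values of the relay, the switch and $u$. The resulting map of the main units is equivariant. Thus Lemma 1 and Theorem 2 apply, period by period, to any run that starts at an aligned point of $D$ with $\xi\in W_{\mathcal M}$. One period corresponds to time $h$ in Theorem 2.

**Step 3: the plateau.** Put

$$\alpha_1=3w+b,\qquad \alpha_2=\frac{w-3b}{10B}-1,$$

and consider the box

$$|\alpha_1|\le r,\qquad|\alpha_2|\le r,\qquad|S/\Delta-1|\le r^2. \tag{21}$$

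Here $w=B(1+\alpha_2)+0.3\alpha_1$ and $\tau=3+O(1/B)$. At $3\pm1/B$, the arguments of $\sigma$ are $\alpha_1\pm(1+\alpha_2)+O(1/B)$. All other forces are exponentially small in $B$, and so are the contributions to $S'$ from inputs at most 2. The switch moves by $O(m)$ during a period, so for large $Y$ we may treat it as constant when summing over the period.

Before time $t_*$, eqs.(7) and (8) show that the average of $f^\circ$ is $\bar f+O(r^3\Delta)$. The average residuals at $3\pm1/B$ are then

$$-\Delta\sigma'(1)\big(\alpha_1\pm\alpha_2+O(r^2)\big).$$

With $k=P\lambda^2m\Delta^2\sigma'(1)^2$, eq.(19) gives the following changes over one period:

$$\begin{aligned}
\alpha_1&\mapsto\alpha_1-20k\big(\alpha_1+O(r^2)\big),\\
\alpha_2&\mapsto\alpha_2-\frac{k}{5B^2}\big(\alpha_2+O(r^2)\big),\\
S&\mapsto S-2P\lambda m\big(S-\Delta+O(r^3\Delta)\big).
\end{aligned}$$

The implied constants in these three lines are absolute, and the three rates lie in $(0,1)$. For small $r$, the box (21) is therefore invariant from period to period.

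All parameters stay in a fixed compact set $K$ during this time. The sample at 2 contributes $M/2+o(1)$ to the weighted error $\delta E$, and the other samples contribute $O(\lambda M)$. This proves (a), with $E_*=M/(2\delta)$.

**Step 4: release of the switch.** Suppose that $\mathcal M$ halts. The interval from $t_*$ to $t_*+25$ meets at most $25/h+2$ periods. During them the switch moves by $O(m)$, so it stays in the box of twice the size.

Afterwards the average of $f^\circ(x)$ is $\bar f(x)-\rho Ax\varphi'(x)+O(r^3\Delta)$. Since

$$5.5<\frac{3\varphi'(3)}{4\varphi'(4)}<5.6,$$

the average of $y_\nu-f^\circ(x_\nu)$ is $2\Delta+O(r^3\Delta)$ at 4, and lies between $5\Delta$ and $7\Delta$ at $3\pm1/B$.

We repeatedly use that $\sigma'(z)$ is comparable to $e^{-2|z|}$. If one input is farther from $\tau$ than another by a fixed amount, its factor $\sigma'$ is smaller by a factor exponential in $w$. Since $B$ is chosen after $Y$, this outweighs all the fixed ratios of weights and residuals that occur below.

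While $\tau\ge2.4$, the switch still moves by $O(m)$ per period. The sample at 4 keeps $S$ in $[\Delta/2,3\Delta]$. The forces at $3\pm1/B$ thus have positive sums over each period, and they dominate the force at 4. The force at 2 is positive, and it dominates those of all inputs to its left.

Hence $w$ and $b$ increase in each period, and $\tau$ decreases. In particular, $w=-b/\tau<4B$. The increase of $w$ per period is bounded below on this compact region, so $\tau$ falls below $2.4$ in finite time.

**Step 5: the fall of the error.** We claim that from now on

$$\Delta/2\le S\le(1-\lambda/2)Y. \tag{22}$$

As long as eq.(22) holds and $1.7\le\tau\le2.45$, the residual at 2 is at least $\lambda Y/3$. The force at 2 is positive and the force at $3/2$ is negative. Every other force is negligible compared with one of these two.

For $\tau\ge1.76$, the force at 2 dominates, so $w$ and $b$ increase and $\tau$ decreases at every step. As in Step 4, $\tau$ reaches $1.76$ in finite time, with $w<4B$. For $\tau\le1.74$, the force at $3/2$ dominates and $\tau$ increases. A step changes $\tau$ by $O(M/B)$, so it then stays in $[1.73,1.77]$.

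Both dominant forces increase $w-1.75b=w(1+1.75\tau)$, which keeps $w\ge B/2$. Thus the switch stays in the set (20).

We now prove eq.(22). If $S\le\Delta$, the sample at 2 increases $S$. So do the samples at $3\pm1/B$ and 4, on average over a period. The others are negligible. This gives the lower bound.

For the upper bound, put $z=2w+b$. Equation (19) gives

$$\frac{S'-S}{2m}=\sigma(z)\big(Y-S\sigma(z)\big)-(\lambda+2\lambda^2)S+O(1). \tag{23}$$

Fix $Z$ with $\sigma(-Z)=\lambda^2$. The number $z$ increases until $\tau\le1.76$, and is at least $0.2w$ afterwards. There are therefore three successive stages.

- While $z<-Z$, eq.(23) keeps $S\le2\lambda Y$.
- While $|z|\le Z$ and $S\le Y/2$, each step raises $z$ by at least $cmY$, where $c>0$ is independent of $Y$ and $B$. It raises $S$ by at most $3mY$. The total gain of $S$ in this stage is bounded independently of $Y$, so $S\le3\lambda Y$ throughout.
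- Once $z>Z$, the right side of eq.(23) is $Y-(1+\lambda)S+O(\lambda^2Y)$. Thus $S$ stays below $(1-\lambda/2)Y$, and it eventually stays above $(1-2\lambda)Y$.

This proves eq.(22), and with it the bounds assumed in Step 2.

For all large $t$, the residual at 2 is at most $3\lambda Y$. The other added samples have residuals $O(Y)$ and total weight $O(\lambda m)$. The basic samples contribute at most $\lambda M$. Hence $\delta E=O(\lambda M)$, which proves (b).

**Step 6: the initial balls.** Consider the aligned points in the interior of $D$ with $\xi\in W_{\mathcal M}$ and with the switch in the interior of the box (21). This set is open. It is nonempty, since we may take $\tilde v_j=\tilde b_j=0$.

It is defined by finitely many strict inequalities between computable functions. Apart from $m_{\mathcal M}$, they involve only finitely many fixed constants, which are computable or may be chosen rational. An exhaustive search therefore finds a rational ball $V_{\mathcal M}$ whose closure lies in the set.

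Finally, replace the data by rational data within $\gamma/2$, and halve $\gamma$. □
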